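# GENERALIZED QUASI-VARIATIONAL-LIKE INEQUALITIES WITH NONACYCLIC CORRESPONDENCES

Claude

*Autonomous unpublished manuscript*

Tian's existence theorem for the generalized quasi-variational-like inequality problem involves a constraint correspondence $K$ and a second correspondence $F$ with convex values. This paper shows that the topological requirement on $F(x)$ is governed, point by point, by the dimension of $K(x)$ rather than by that of the underlying space. Let $K$ be weak-to-norm lower semi-continuous on a weakly compact convex set in a Banach space, with nonempty closed convex values and a weakly closed fixed point set. Let $F$ be upper semi-continuous with nonempty compact values, and let the functional be lower semi-continuous and diagonally quasi-concave. Then a solution exists if, at each fixed point $x$, the reduced Čech cohomology of $F(x)$ vanishes in degrees below $\dim K(x)$. Among the points where $\dim K(x)=d$, cohomology in a degree $q<d$ may even be present on a set of dimension at most $d-q-2$. For constraints of constant finite dimension $d$, no degree below $d$ can be left unrestricted, and the bound $d-q-2$ cannot in general be raised.

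*Key words.* Quasi-variational inequality, existence, nonacyclic correspondences, continuous selection, saddle points, abstract economies.

## 1. Introduction

Many extensions of the variational inequality problem have the following form. Given correspondences $K$ and $F$, a functional $\phi$ and a real number $\gamma$, find

$$x^*\in K(x^*),\quad y^*\in F(x^*)\quad\text{with}\quad \sup_{z\in K(x^*)}\phi(x^*,y^*,z)\le\gamma. \tag{1}$$

Problems of this kind occur in mathematical programming and equilibrium analysis; see Saigal [14], Chan and Pang [7] and Yao [17]. Tian [16, Theorem 1] solved (1) on weakly compact convex subsets of separable Banach spaces. He assumed that $\phi$ is lower semi-continuous and diagonally quasi-concave, that $K$ is continuous with closed convex values which are finite dimensional or solid, and that $F$ is upper semi-continuous with closed convex values.

The assumptions on $K$ have since been relaxed. Approximation methods dispense with solidity (see Yuan [18]). Cubiotti [9], Castellani, Giuli and Pappalardo [6], and Castellani and Giuli [5] replace upper semi-continuity by closedness of the fixed point set. For $F$, convex values have been replaced by contractible ones [7, 14, 16] and by acyclic ones (Lin and Park [12]). These are the conditions under which $F$ can be inserted into a fixed point theorem on the whole domain. On a finite dimensional ball, fixed point theorems also tolerate nonacyclic values on sets that are small relative to the dimension of the ball; see Bourgin [2], Connelly [8] and Górniewicz [10]. The underlying tool is Sklyarenko's form [15] of the Vietoris–Begle theorem.

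None of these conditions takes the size of $K(x)$ into account. Yet the domain is often infinite dimensional while $K(x)$ is not. For example, $x=(u,a)$ may consist of a state and $d$ controls, with $K(x)=\{G(x)\}\times A(x)$.

We prove that $F(x)$ needs to be acyclic only in degrees below $\dim K(x)$, where this dimension may vary with $x$ and need not be bounded. Thus connected values suffice when the sets $K(x)$ are segments. When $K(x)$ is finite dimensional, no cohomological condition is needed unless $x$ lies in its relative interior. Exceptional sets of Sklyarenko's type are also allowed, with $\dim K(x)$ in place of the dimension of the domain.

To our knowledge this condition on $F$ is new for moving constraints, and it is the contribution of the paper. Our assumptions on $K$ follow the works just cited, and for a constant finite dimensional $K$ the condition is essentially the classical one. As in [16], we use continuous selections. However, the correspondences we admit can have compositions without fixed points (Example 1), so the concluding fixed point argument is replaced by the study of a cohomology class attached to $K$.

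## 2. Notation and definitions

A correspondence $G$ is *upper semi-continuous* (u.s.c.) if $\{x:G(x)\subset V\}$ is open whenever $V$ is open. It is *lower semi-continuous* (l.s.c.) if the same holds for $\{x:G(x)\cap V\ne\varnothing\}$, and *continuous* if it has both properties. It has *open lower sections* if each set $\{x:z\in G(x)\}$ is open. We write $\operatorname{Fix}G=\{x:x\in G(x)\}$. For a convex set $C$, $\dim C$ is the dimension of its affine hull. If this is finite, $\operatorname{ri}C$ is the interior of $C$ in that hull.

Fix a field $k$. We use Čech cohomology $H^*$ with coefficients in $k$ and denote reduced cohomology by $\tilde H^*$. A nonempty compact Hausdorff space is connected exactly when $\tilde H^0$ vanishes. It is called *acyclic* when all $\tilde H^q$ vanish. Contractible compact spaces are acyclic.

Throughout this section:

- $X$ is a nonempty compact convex set in a Hausdorff locally convex space, and $Y$ is a Hausdorff space;
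- $K:X\to2^X$ has nonempty convex values, and $M$ is the closure of $\operatorname{Fix}K$;
- $F:M\to2^Y$ is u.s.c. with nonempty compact values.

The graph $\Gamma$ of $F$ is then compact Hausdorff. Let $p:\Gamma\to M$ be the projection. A functional $\phi:\Gamma\times X\to\mathbb R\cup\{\pm\infty\}$ is *$\gamma$-diagonally quasi-concave* ($\gamma$-DQCV) in $z$ if $\min_j\phi(x,y,z_j)\le\gamma$ whenever $(x,y)\in\Gamma$ and $x\in\operatorname{co}\{z_1,\dots,z_m\}$ with $z_j\in X$.

For integers $0\le q<d$, put

$$N(q,d)=\{x\in M:\ \dim K(x)=d,\ x\in\operatorname{ri}K(x),\ \tilde H^q(F(x))\ne0\},$$

$$N(q,\infty)=\{x\in M:\ \dim K(x)=\infty,\ \tilde H^q(F(x))\ne0\}.$$

We say that $F$ is *adapted to $K$* if, for every $q\ge0$,

(a) for each integer $d>q$, every compact subset of $N(q,d)$ has covering dimension at most $d-q-2$;

(b) $N(q,\infty)$ is covered by countably many compact subsets of $M$ of finite covering dimension.

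Only the empty set has dimension $-1$.

REMARK 1. All these sets are empty, and so $F$ is adapted to $K$, if

$$\tilde H^q(F(x))=0\qquad\text{for all }x\in M\text{ and }0\le q<\dim K(x). \tag{2}$$

In particular, an acyclic valued $F$ is adapted to every $K$.

We shall use sheaves of $k$-vector spaces on compact Hausdorff spaces. For a locally closed set $A$, $\mathcal S_A$ is the restriction of the sheaf $\mathcal S$ to $A$, extended by zero. For a complex $\mathcal C$ on $T$, $\mathcal H^j(\mathcal C)$ is its $j$th cohomology sheaf and $H^*(T;\mathcal C)$ is its hypercohomology. The following facts are standard (see [3] and [11, Chapters I–II]).

(S1) $H^*(T;\cdot)$ commutes with directed colimits of sheaves.

(S2) If $T$ has covering dimension at most $b$, then $H^i(T;\mathcal S)=0$ for every sheaf $\mathcal S$ and every $i>b$.

(S3) If $\mathcal C$ is bounded below, there is a spectral sequence $H^i(T;\mathcal H^j(\mathcal C))\Rightarrow H^{i+j}(T;\mathcal C)$.

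(S4) The stalk of $R^qp_*k$ at $x$ is $H^q(F(x))$. For a bounded complex $\mathcal C$ on $M$ there is a natural isomorphism $H^*(\Gamma;p^*\mathcal C)\cong H^*(M;\mathcal C\otimes Rp_*k)$.

The existence theorems depend on seven lemmas. Lemma 1 is due to Michael [13, Theorem 3.2″ and Proposition 1.4]. Lemma 2 is the observation behind Sklyarenko's theorem [15]. Lemma 3 is a multiparameter form of Browder's continuation theorem [4], of the kind obtained by Alexander and Yorke [1]. We prove the last two in the form needed here.

LEMMA 1. *Let $G$ be an l.s.c. correspondence from a compact Hausdorff space $T$ to a Banach space, with nonempty closed convex values. Every continuous selection of $G$ on a closed subset of $T$ extends to a continuous selection on $T$.*

LEMMA 2. *Let $\mathcal S$ be a sheaf on $M$ and let $N=\{x:\mathcal S_x\ne0\}$. Then $\mathcal S$ is a directed union of subsheaves, each vanishing outside a compact subset of $N$. If all compact subsets of $N$ have covering dimension at most $b$, then $H^i(M;\mathcal S)=0$ for $i>b$.*

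PROOF. Represent a germ at $x$ by a section $t$ on an open set $V$. Choose an open neighborhood $V'$ of $x$ with $\overline{V'}\subset V$. The subsheaf generated by $t|V'$ vanishes outside $\overline{V'}\cap\operatorname{supp}t$, which is a compact subset of $N$. Finite sums of such subsheaves give the first assertion. The second follows from (S1) and (S2). □

LEMMA 3. *Let $\Delta$ be an $n$-simplex and let $h:X\times\Delta\to X$ be continuous. Put $Z=\{(x,\lambda):h(x,\lambda)=x\}$ and $Z_0=Z\cap(X\times\partial\Delta)$. Then the projection induces an injection $H^n(\Delta,\partial\Delta)\to H^n(Z,Z_0)$.*

PROOF. Let $v$ denote a generator of $H^n(\Delta,\partial\Delta)$, as well as its pullbacks. Suppose that $v$ vanishes on $(Z,Z_0)$. By continuity of Čech cohomology, it vanishes on $(O,O\cap(X\times\partial\Delta))$ for some closed neighborhood $O$ of $Z$ in $X\times\Delta$.

By compactness there is a convex symmetric neighborhood $V$ of $0$ such that $x-h(x,\lambda)\notin V$ for $(x,\lambda)\notin\operatorname{int}O$. Take a Schauder projection, that is, a continuous map $g$ of $X$ into a polytope $C\subset X$ with $g(x)-x\in V$ for all $x$. Identify $C$ with an affine copy in the interior of the unit ball $B$ of some $\mathbb R^m$, $m\ge1$. Let $\rho:B\to C$ be a retraction, and on $T=B\times\Delta$ define

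$$\Psi(b,\lambda)=b-g(h(\rho(b),\lambda)).$$

At a zero of $\Psi$ we have $b\in C$ and $(b,\lambda)\in\operatorname{int}O$. Thus $\Psi$ has no zero on the compact set

$$D=\{(b,\lambda):\ b\in\partial B\ \text{ or }\ (\rho(b),\lambda)\notin\operatorname{int}O\}.$$

Let $\eta=\min_D|\Psi|$. The map $\Psi/\max(|\Psi|,\eta)$ sends $(T,D)$ to $(B,\partial B)$. Let $u\in H^m(T,D)$ be the pullback of a generator. The homotopy $b-t\,g(h(\rho(b),\lambda))$, $0\le t\le1$, has no zero on $\partial B\times\Delta$. Hence $u$ restricts to a generator of $H^m(T,\partial B\times\Delta)$.

Put $O'=\{(b,\lambda):(\rho(b),\lambda)\in O\}$. The class $v\in H^n(T,B\times\partial\Delta)$ vanishes on $(O',O'\cap(B\times\partial\Delta))$. By excision and exactness it comes from some $v'\in H^n(T,O'\cup(B\times\partial\Delta))$. Since $D\cup O'=T$, we have $u\smile v'=0$. But the image of this product in $H^{m+n}(T,\partial T)$ is a cross product of generators, which is nonzero. □

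In the rest of this section we assume:

(C) For every $x\in X$ and $z\in K(x)$, there is a continuous selection $s$ of $K$ on $X$ with $s(x)=z$.

Let $J$ range over the nonempty finite sets of continuous selections of $K$, directed by inclusion, and put $S_J(x)=\operatorname{co}\{s(x):s\in J\}$. Affine independence of finitely many vectors is an open condition. Hence $\dim S_J(x)$ is lower semi-continuous in $x$. By (C), so is $\dim K(x)=\sup_J\dim S_J(x)$.

We use the following construction three times. Let $U_\sigma$, $\sigma\subset J$, be open subsets of a space $T$, with $U_\varnothing=T$ and $U_\sigma\subset U_\tau$ for $\tau\subset\sigma$. Their *associated complex* has the sheaf

$$\bigoplus_{|\sigma|=i}k_{U_\sigma}$$

in degree $-i$. Its differential is the simplicial boundary, with signs taken from a fixed linear order of the selections. The stalk at $t$ is the augmented chain complex of the simplicial complex $\{\sigma:t\in U_\sigma\}$, whose reduced homology in degree $i-1$ appears as cohomology in degree $-i$.

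The term of degree zero, $k_T$, is a subcomplex. We call the image of $1\in H^0(T;k)$ in hypercohomology the *unit class*. The construction commutes with pullback. Enlarging $J$ or the sets $U_\sigma$ gives a morphism of complexes which preserves the unit class.

Let $\mathcal C_J$ be the complex on $M$ associated with

$$U_\sigma=\{x\in M:\ x\notin\operatorname{co}\{s(x):s\in\sigma\}\}, \tag{3}$$

and let $e_J\in H^0(M;\mathcal C_J)$ be its unit class. The sets (3) are open, since their complements are projections of compact sets.

LEMMA 4. *The stalk of $\mathcal C_J$ at $x$ has zero cohomology unless $x\in\operatorname{ri}S_J(x)$. In that case its cohomology is $k$ in degree $-\dim S_J(x)$ and zero in all other degrees.*

PROOF. We use a nerve argument familiar from combinatorial geometry. Let $V$ be the span of the vectors $s(x)-x$, $s\in J$. By the separation theorem, $\{\sigma:x\in U_\sigma\}$ is the nerve of the open convex sets $\{f\in V^*:f(s(x)-x)>0\}$. It therefore has the homology of their union $V^*\setminus P$, where

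$$P=\{f\in V^*:\ f(s(x)-x)\le0\text{ for all }s\in J\}.$$

The convex cone $P$ satisfies $P\cap(-P)=\{0\}$, and $P=\{0\}$ exactly when $x\in\operatorname{ri}S_J(x)$. In that case $r=\dim V$ equals $\dim S_J(x)$, and the reduced homology of $V^*\setminus\{0\}$ is $k$ in degree $r-1$ only. This includes the case $r=0$. Otherwise choose a nonzero $f_0\in P$. Then $V^*\setminus P$ is star-shaped about $-f_0$, so its reduced homology is zero. □

LEMMA 5. *For every $J$, $e_J\ne0$.*

PROOF. Let $\Delta$ be the simplex with vertex set $J$, let $n=|J|-1$, and let $\Delta_\sigma$ be the face spanned by $\sigma$. Let $\mathcal D$ be the complex on $\Delta$ associated with the sets $\Delta\setminus\Delta_\sigma$, and let $e$ be its unit class. For $\sigma\ne\varnothing$,

$$H^*(\Delta;k_{\Delta\setminus\Delta_\sigma})=H^*(\Delta,\Delta_\sigma)=0.$$

Thus $k_\Delta\to\mathcal D$ induces an isomorphism in hypercohomology, and $e\ne0$.

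The computation in Lemma 4 shows that the stalks of $\mathcal D$ on $\partial\Delta$ have zero cohomology. On $\Delta\setminus\partial\Delta$, $\mathcal D$ is the constant augmented chain complex of $\partial\Delta$. Hence its only nonzero cohomology sheaf is $k_{\Delta\setminus\partial\Delta}$, in degree $-n$.

Define $Z$ as in Lemma 3, with $h(x,\lambda)=\sum_{s\in J}\lambda_s s(x)$. Since $K$ is convex valued, $Z\subset M\times\Delta$. Let $\alpha:Z\to M$ and $\beta:Z\to\Delta$ be the projections. By the preceding paragraph, the map $H^0(\Delta;\mathcal D)\to H^0(Z;\beta^*\mathcal D)$ is the map of Lemma 3. So $\beta^*e\ne0$.

If $(x,\lambda)\in Z$ and $x\in U_\sigma$, then $\lambda\notin\Delta_\sigma$. This gives a morphism $\alpha^*\mathcal C_J\to\beta^*\mathcal D$ taking $\alpha^*e_J$ to $\beta^*e$. Therefore $e_J\ne0$. □

A single finite family of selections need not span all the sets $K(x)$. The next lemma deals with this by passing to the limit over $J$ and applying Baire's theorem.

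LEMMA 6. *Suppose that $F$ is adapted to $K$, and let $q\ge0$. If $\mathcal S$ is a sheaf on $M$ whose stalks vanish outside $N_q=\{x:\tilde H^q(F(x))\ne0\}$, then*

$$\Lambda(\mathcal S):=\varinjlim_J H^{-1-q}(M;\mathcal C_J\otimes\mathcal S)=0.$$

PROOF. Tensor products over $k$ are exact, so $\Lambda$ takes short exact sequences to sequences that are exact in the middle. By (S1) and (S3), $\Lambda$ commutes with directed colimits. By Lemma 2 we may therefore assume that $\mathcal S$ vanishes outside a compact set $A_0\subset N_q$.

Suppose that $0\ne\xi\in\Lambda(\mathcal S)$. Consider the closed sets $A\subset A_0$ for which $\xi$ has a nonzero image in $\Lambda(\mathcal S_A)$. The set $A_0$ is one of them. If $A$ is the intersection of a chain $(A_\nu)$ of such sets, then $\mathcal S_A=\varinjlim\mathcal S_{A_\nu}$, so $A$ is again such a set. Zorn's lemma gives a minimal one, $A$, which is nonempty.

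For a nonempty relatively open set $U\subset A$, minimality and the exact sequence

$$0\to\mathcal S_U\to\mathcal S_A\to\mathcal S_{A\setminus U}\to0$$

imply that $\Lambda(\mathcal S_U)\ne0$. We shall find a set $U$ for which this fails.

The set $A$ is covered by the closed sets $\{x:\dim K(x)\le d\}$, $d=0,1,\dots$, together with the countably many compact sets in (b). By Baire's theorem, one of them contains a nonempty relatively open subset $U_0$ of $A$.

*Case 1: $\dim K$ has a finite bound on $U_0$.* Let $d$ be its maximum there, attained at $x_0$. By (C) there are a family $J_0$ and a relatively open neighborhood $U\subset U_0$ of $x_0$ on which $\dim S_{J_0}=d$. For $J\supset J_0$ and $x\in U$, the sets $S_J(x)$ and $K(x)$ have the same affine hull. In particular, $\operatorname{ri}S_J(x)\subset\operatorname{ri}K(x)$.

By Lemma 4, $\mathcal C_J\otimes\mathcal S_U$ has at most one nonzero cohomology sheaf $\mathcal G$, in degree $-d$. Thus

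$$H^{-1-q}(M;\mathcal C_J\otimes\mathcal S_U)=H^{d-q-1}(M;\mathcal G).$$

If $d\le q$, the degree on the right is negative and the group is zero. If $d>q$, the stalks of $\mathcal G$ vanish outside $N(q,d)$, and the group is zero by (a) and Lemma 2.

*Case 2: $\dim K$ has no finite bound on $U_0$.* Then $U_0$ lies in a compact set $B$ of finite covering dimension $b$. Choose $x_0\in U_0$ with $\dim K(x_0)\ge b+q+2$. By (C) there are $J_0$ and a relatively open neighborhood $U\subset U_0$ of $x_0$ on which $\dim S_{J_0}\ge b+q+2$.

For $J\supset J_0$, the cohomology sheaves of $\mathcal C_J\otimes\mathcal S_U$ vanish outside $B$ and, by Lemma 4, lie in degrees at most $-b-q-2$. By (S2) and (S3), the hypercohomology vanishes in all degrees above $-q-2$.

In both cases $\Lambda(\mathcal S_U)=0$, a contradiction. □

LEMMA 7. *Suppose that (C) holds and that $F$ is adapted to $K$. Let $W_1,\dots,W_m$ be an open cover of $\Gamma$, and let $s_1,\dots,s_m$ be continuous selections of $K$. Then there is $(x,y)\in\Gamma$ such that*

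$$x\in\operatorname{co}\{s_j(x):\ (x,y)\in W_j\}.$$

PROOF. By merging the sets attached to equal selections, we may write the cover as $(W_s)_{s\in J_0}$. Suppose the conclusion is false. Then $W_\sigma=\bigcap_{s\in\sigma}W_s$ is contained in $p^{-1}(U_\sigma)$ for every $\sigma\subset J_0$, where $W_\varnothing=\Gamma$.

Each stalk of the complex associated with the sets $W_\sigma$ is the augmented chain complex of a nonempty simplex. That complex therefore has zero hypercohomology. It maps to $p^*\mathcal C_{J_0}$ preserving the unit class, so

$$p^*e_{J_0}=0. \tag{4}$$

Let $\mathcal R$ be the mapping cone of $k_M\to Rp_*k$. By (S4) and the nonemptiness of $F(x)$, its cohomology sheaves vanish in negative degrees, and $\mathcal H^q(\mathcal R)_x=\tilde H^q(F(x))$ for $q\ge0$. Again by (S4), there are exact sequences, natural in $J$,

$$H^{-1}(M;\mathcal C_J\otimes\mathcal R)\to H^0(M;\mathcal C_J)\to H^0(\Gamma;p^*\mathcal C_J). \tag{5}$$

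Let $\tau_{\le n}\mathcal R$ be the canonical truncation. The cone of $\tau_{\le n-1}\mathcal R\to\tau_{\le n}\mathcal R$ is quasi-isomorphic to $\mathcal H^n(\mathcal R)$ placed in degree $n$. Lemma 6 and induction on $n$ therefore give

$$\varinjlim_JH^{-1}(M;\mathcal C_J\otimes\tau_{\le n}\mathcal R)=0\qquad\text{for all }n\ge0. \tag{6}$$

By (4) and (5), $e_{J_0}$ comes from a class in $H^{-1}(M;\mathcal C_{J_0}\otimes\mathcal R)$. Take $n=|J_0|$. The cohomology sheaves of $\mathcal C_{J_0}\otimes\tau_{>n}\mathcal R$ lie in positive degrees, so this class lifts to $H^{-1}(M;\mathcal C_{J_0}\otimes\tau_{\le n}\mathcal R)$. By (6), the lift becomes zero for some $J\supset J_0$. Hence the image of $e_{J_0}$ in $H^0(M;\mathcal C_J)$ is zero. This image is $e_J$, contrary to Lemma 5. □

## 3. Existence theorems for general functions

We now give the main theorem. Let $E$ be a Banach space and let $w$ be its weak topology. Any other Hausdorff locally convex topology contained in the norm topology, including the norm topology itself, serves equally well. For $X\subset E$, we write $X_w$ for $X$ with the topology $w$. The graph $\Gamma$ and the definition of adaptedness refer to this topology.

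THEOREM 1. *Let $X$ be a nonempty $w$-compact convex subset of a Banach space $E$, and let $Y$ be a Hausdorff space. Suppose that*

(i) *$K:X_w\to2^X$ is l.s.c. into the norm topology, has nonempty closed convex values, and $\operatorname{Fix}K$ is closed in $X_w$;*

(ii) *$F:(\operatorname{Fix}K)_w\to2^Y$ is u.s.c. with nonempty compact values and is adapted to $K$ (as is the case under (2));*

(iii) *$\phi:\Gamma\times X\to\mathbb R\cup\{\pm\infty\}$ is l.s.c., with the norm topology on the last factor, and is $\gamma$-DQCV in $z$.*

*Then problem (1) has a solution.*

PROOF. By Lemma 1, every point of the graph of $K$ lies on a selection that is continuous from $w$ to the norm topology. Such a selection is also a continuous map of $X_w$ into itself, so (C) holds on $X_w$. In particular, $\operatorname{Fix}K\ne\varnothing$ by Tychonoff's fixed point theorem. For each such selection $s$, the set

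$$W_s=\{(x,y)\in\Gamma:\ \phi(x,y,s(x))>\gamma\}$$

is open by (iii).

If (1) has no solution, these sets cover $\Gamma$. Apply Lemma 7 to a finite subcover. We obtain $(x,y)\in\Gamma$ and points $z_1,\dots,z_l\in K(x)$ such that $x\in\operatorname{co}\{z_1,\dots,z_l\}$ and $\phi(x,y,z_j)>\gamma$ for all $j$. This contradicts the $\gamma$-DQCV condition. □

REMARK 2. Theorem 1 contains [16, Theorem 1]. Under the hypotheses there, $K$ has a weakly closed graph, so (i) holds. With the weak topology on $Y$, $F$ is u.s.c. with compact convex values, so (ii) holds by Remark 1.

The next example shows that (ii) admits correspondences which have no fixed point property under composition.

EXAMPLE 1. Let $X$ be the closed unit ball of $\ell^2$ with the weak topology, let $d\ge1$, and put $b(x)=(x_1,\dots,x_{d+1})$. Define

$$F(x)=\{y\in S^d:\ \langle y,b(x)\rangle=|b(x)|\}.$$

This correspondence is u.s.c. Its value is the whole sphere on the infinite dimensional set $b^{-1}(0)$ and a single point elsewhere. The composition $x\mapsto\{(-y,0,0,\dots):y\in F(x)\}$ has no fixed point. Nevertheless, $F$ satisfies (2) for every $K$ whose values have dimension at most $d$. For instance, Theorem 1 applies with $K(x)=\operatorname{co}\{s_0(x),\dots,s_d(x)\}$, where the $s_j:X\to X$ are arbitrary weak-to-norm continuous maps.

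On the other hand, take $K(x)\equiv X$, $\phi(x,y,z)=\langle y,b(x)-b(z)\rangle$ and $\gamma=0$. The choice $z=(-y,0,0,\dots)$ shows that (1) has no solution. Since (a) is vacuous here, condition (b) cannot be omitted.

The range of degrees in (2) is sharp for every constraint correspondence of constant finite dimension.

PROPOSITION 1. *Let $X$ and $K$ be as in Theorem 1, with $\dim K(x)=d<\infty$ for all $x\in X$, and let $0\le q<d$. Then (1), with $\gamma=0$, has no solution for some $F$ and $\phi$ such that*

(i) *$F:X_w\to2^{S^q}$ is u.s.c., and each value is a point or the whole sphere $S^q$;*

(ii) *$\phi$ is continuous and affine in $z$, and $\phi(x,y,x)=0$.*

*If $X$ is the unit ball of $\mathbb R^d$ and $K(x)\equiv X$, one can also arrange that $N(q,d)$ has dimension $d-q-1$. Thus the bound in (a) cannot be raised for any pair $(q,d)$.*

PROOF. Given $x_0$, choose $d+1$ continuous selections that are affinely independent at $x_0$. Near $x_0$ they span the affine hull of $K(x)$, and their mean lies in $\operatorname{ri}K(x)$. A partition of unity now gives a continuous selection $c$ with $c(x)\in\operatorname{ri}K(x)$ for all $x$.

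There is a $w$-continuous linear map $E\to\mathbb R^d$ which is injective on the affine hull of $K(x_0)$. The same selections show that it is injective on the affine hull of $K(x)$ for nearby $x$. By compactness, a product of finitely many such maps gives $L:E\to\mathbb R^m$ which is injective on all these affine hulls.

The linear spans of the sets $L(K(x)-c(x))$ form a vector bundle of rank $d$ over $X_w$. This bundle is trivial because $X_w$ is compact and contractible. Let $u_1(x),\dots,u_d(x)$ be a continuous orthonormal frame, and put

$$a(x,z)=\big(\langle u_i(x),L(z-c(x))\rangle\big)_{i=1}^{q+1}.$$

The affine map $a(x,\cdot)$ takes $K(x)$ onto a neighborhood of $0$ in $\mathbb R^{q+1}$. Define

$$F(x)=\{y\in S^q:\langle y,a(x,x)\rangle=|a(x,x)|\},\qquad \phi(x,y,z)=\langle y,a(x,x)-a(x,z)\rangle.$$

These satisfy (i) and (ii). For $y\in F(x)$ there is $z\in K(x)$ with $\langle y,a(x,z)\rangle<0$, and then $\phi(x,y,z)>0$. Hence there is no solution.

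For the last assertion take $a(x,z)=(z_1,\dots,z_{q+1})$. Then $N(q,d)$ is an open ball of dimension $d-q-1$, and all the other exceptional sets are empty. □

When $K$ has open lower sections, no norm is needed, and neither is any continuity of $\phi$ in $z$.

THEOREM 2. *Let $X$ be a nonempty compact convex set in a Hausdorff locally convex space, and let $Y$ be a Hausdorff space. Suppose that*

(i) *$K:X\to2^X$ has nonempty convex values and open lower sections;*

(ii) *$F:M\to2^Y$, where $M=\overline{\operatorname{Fix}K}$, is u.s.c. with nonempty compact values and is adapted to $K$;*

(iii) *$\phi:\Gamma\times X\to\mathbb R\cup\{\pm\infty\}$ is l.s.c. in $(x,y)$ and $\gamma$-DQCV in $z$.*

*Then there are $x^*\in M$ and $y^*\in F(x^*)$ with $\phi(x^*,y^*,z)\le\gamma$ for all $z\in K(x^*)$.*

PROOF. A partition of unity subordinate to finitely many lower sections gives a continuous selection $s_0$ of $K$. Given $z\in K(x_0)$, choose a continuous $t:X\to[0,1]$ which equals $1$ on an open neighborhood $O$ of $x_0$ and vanishes wherever $z\notin K(x)$. Then $s=tz+(1-t)s_0$ is a continuous selection equal to $z$ on $O$. Thus (C) holds.

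If the conclusion fails, then for each $(x_0,y_0)\in\Gamma$ we can choose such a $z$ with $\phi(x_0,y_0,z)>\gamma$. The set $\{(x,y)\in\Gamma:x\in O,\ \phi(x,y,z)>\gamma\}$ is an open neighborhood of $(x_0,y_0)$ on which $\phi(x,y,s(x))>\gamma$. Lemma 7, applied to a finite subcover, contradicts (iii). □

REMARK 3. If $x\mapsto\overline{K(x)}$ is u.s.c., it has a closed graph, and therefore $x^*\in\overline{K(x^*)}$. Hence Theorem 2 contains Theorem 2 and Proposition 1 of [16].

REMARK 4. In both theorems, adaptedness may be replaced by the following condition: $\tilde H^q(F(x))=0$ whenever $x$ lies in the relative interior of a polytope in $K(x)$ of dimension greater than $q$. Indeed, by Lemma 4 the complex $\mathcal C_J\otimes\mathcal R$ then has no cohomology sheaves in negative degrees, so the first group in (5) is zero. This version imposes no cohomological condition when $x$ is an extreme point of $K(x)$, even if $K(x)$ is infinite dimensional.

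## 4. Existence results for GQVLIP

Let $E'$ be the dual of $E$, and let $\theta:X\times Y\to E'$ and $\pi:X\times X\to E$ be functions. The *generalized quasi-variational-like inequality problem* (GQVLIP) of Yao [17] asks for $x^*\in K(x^*)$ and $y^*\in F(x^*)$ with

$$\langle\theta(x^*,y^*),\pi(z,x^*)\rangle\ge0\qquad\text{for all }z\in K(x^*).$$

THEOREM 3. *Let $X$, $Y$, $K$ and $F$ be as in Theorem 1. Suppose that $\psi(x,y,z)=\langle\theta(x,y),\pi(z,x)\rangle$ is u.s.c. on $\Gamma\times X$ and that $-\psi$ is $0$-DQCV in $z$. Then the GQVLIP has a solution.*

PROOF. This is Theorem 1 with $\phi=-\psi$ and $\gamma=0$. □

For the generalized quasi-variational inequality of [7] we obtain the following.

COROLLARY 1. *Let $X$ and $K$ be as in Theorem 1, with $w$ the weak topology. Let $F:\operatorname{Fix}K\to2^{E'}$ be weak-to-norm u.s.c. with nonempty norm compact values. Suppose that $F$ is adapted to $K$; for example, suppose that $F(x)$ is connected and $\dim K(x)\le1$ at each fixed point. Then there are $x^*\in K(x^*)$ and $y^*\in F(x^*)$ with $\langle y^*,z-x^*\rangle\ge0$ for all $z\in K(x^*)$.*

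PROOF. Since $X$ is bounded, $\langle y,z-x\rangle$ is continuous on $X_w\times E'\times X$. It is affine in $z$ and vanishes at $z=x$. Hence Theorem 3 applies. □

## 5. Applications

We return to the two problems treated in [16, §5]. In the first, nonacyclic values arise naturally as sets of maximizers.

### 5.1. Generalized saddle point problems

Bourgin [2] proved a minimax theorem with nonacyclic optimal sets on fixed finite dimensional convex bodies. The following result allows moving constraints and an infinite dimensional domain.

THEOREM 4. *Let $X$, $Y$ and $K$ be as in Theorem 1, and let $G:X_w\to2^Y$ be continuous with nonempty compact values. Let $\varphi:X_w\times Y\to\mathbb R$ be continuous and quasi-convex in $x$. Suppose that the correspondence*

$$F(x)=\Big\{y\in G(x):\ \varphi(x,y)=\max_{v\in G(x)}\varphi(x,v)\Big\},\qquad x\in\operatorname{Fix}K,$$

*is adapted to $K$. Then there are $x^*\in K(x^*)$ and $y^*\in G(x^*)$ such that*

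$$\varphi(x^*,y)\le\varphi(x^*,y^*)\le\varphi(x,y^*)\qquad\text{for all }x\in K(x^*),\ y\in G(x^*).$$

PROOF. Berge's maximum theorem shows that $F$ is u.s.c. with nonempty compact values. The function $\phi(x,y,z)=\varphi(x,y)-\varphi(z,y)$ is continuous, and it is $0$-DQCV by quasi-convexity. Theorem 1 gives the second inequality, and $y^*\in F(x^*)$ gives the first. □

COROLLARY 2. *Let $X$ and $K$ be as in Theorem 1, with $\dim K(x)\le2$ at every fixed point. Let $A$ be a continuous map from $X_w$ to the Hermitian $m\times m$ matrices such that $\langle A(x)y,y\rangle$ is quasi-convex in $x$ for each $y\in\mathbb C^m$. Then there are $x^*\in K(x^*)$ and a unit eigenvector $y^*$ for the largest eigenvalue of $A(x^*)$ such that $x^*$ minimizes $\langle A(\cdot)y^*,y^*\rangle$ on $K(x^*)$.*

PROOF. Let $G(x)\equiv Y=\mathbb CP^{m-1}$, and let $\varphi$ be the Rayleigh quotient. Then $F(x)$ is the complex projective space of an eigenspace. Its reduced cohomology vanishes in degrees $0$ and $1$, so (2) holds and Theorem 4 applies. □

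Here $F(x)$ is nonacyclic whenever the largest eigenvalue is multiple. For real symmetric matrices and real eigenvectors, the same proof works when $\dim K(x)\le1$. The case of a constant segment and an affine $A$ is then Y. Yuan's lemma [19].

Corollary 2 fails in dimension three. Let $K(x)\equiv X$ be the unit ball of $\mathbb R^3$, and let

$$A(x)=\begin{pmatrix}x_3&x_1-ix_2\\x_1+ix_2&-x_3\end{pmatrix}.$$

The largest eigenvalue is $|x|\ge0$, while $\min_{z\in X}\langle A(z)y,y\rangle=-1$ for every unit vector $y$.

### 5.2. Generalized abstract economies

Let $I$ be any nonempty set of agents. Agent $i$ has a strategy set $X_i$, a constraint correspondence $S_i:X\to2^{X_i}$ and a payoff $u_i:X\times Y\to\mathbb R$, where $X=\prod_iX_i$. Put $S=\prod_iS_i$. An *equilibrium* is a pair $(x^*,y^*)$ with $x^*\in S(x^*)$ and $y^*\in F(x^*)$ such that each $x_i^*$ maximizes $u_i(x^*_{-i},\cdot\,,y^*)$ on $S_i(x^*)$.

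THEOREM 5. *Let each $X_i$ be a nonempty norm compact convex subset of a Banach space, give $X$ the product topology, and let $Y$ be a Hausdorff space. Suppose that*

(i) *each $S_i$ is l.s.c. with nonempty closed convex values, and $\operatorname{Fix}S$ is closed;*

(ii) *$F:\operatorname{Fix}S\to2^Y$ is u.s.c. with nonempty compact values and is adapted to $S$;*

(iii) *each $u_i$ is continuous and quasi-concave in $x_i$.*

*Then an equilibrium exists.*

PROOF. Lemma 1, applied in each coordinate, shows that $S$ satisfies (C). Suppose that there is no equilibrium. At each $(x^0,y^0)\in\Gamma$, some agent $i$ then has a strictly better strategy $z_i\in S_i(x^0)$.

By Lemma 1, choose a continuous selection $s_i$ of $S_i$ with $s_i(x^0)=z_i$. For $l\ne i$, choose a continuous selection $s_l$ of $S_l$ with $s_l(x)=x_l$ on $\operatorname{Fix}S$. Together these form a continuous selection $s$ of $S$, and $u_i(s(x),y)>u_i(x,y)$ on an open neighborhood of $(x^0,y^0)$ in $\Gamma$.

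Lemma 7 now gives $(x,y)\in\Gamma$ and a convex combination $x=\sum_j\alpha_jz^j$ with all $\alpha_j>0$. Each $z^j$ differs from $x$ only in one coordinate $i_j$, and $u_{i_j}(z^j,y)>u_{i_j}(x,y)$. Take the coordinate $i=i_1$ and cancel the terms with $i_j\ne i$. This expresses $x_i$ as a convex combination of strategies that agent $i$ strictly prefers to $x_i$, contrary to (iii). □
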